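# A Short Proof of the Convergence Rates of ℓ¹ + ℓ¹ Regularization under Source and Finite Basis Injectivity Conditions

Claude

*Autonomous unpublished manuscript*

We revisit the error analysis of sparse inversion with an $\ell^1$ fidelity. Under a source condition and finite basis injectivity, Ding, Zhao, and Dou obtained the rate $O(\delta^{1-\epsilon})$ for a regularization parameter of exact order $\delta^\epsilon$, and the rate $O(\delta)$ for the discrepancy principle. We give a short, self-contained proof of both. The usual pair of estimates, on a finite index set and on its complement, is replaced by one inequality that is checked on the basis vectors. As an independent complement, we correct the dual problem stated by the same authors.

## 1. Introduction

Let $A:X\to Y$ be a bounded linear operator from a Hilbert space into a closed subspace of $\ell^1$. We wish to recover a sparse solution $x^\dagger$ of

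$$Ax=y \tag{1}$$

from data $y^\delta$ satisfying

$$\|y-y^\delta\|_{\ell^1}\le\delta. \tag{2}$$

Sparsity regularization [2] penalizes a weighted $\ell^1$ norm of the coefficients in an orthonormal basis $(\varphi_\gamma)$. When the noise is impulsive, the residual is also measured in $\ell^1$, and one computes a minimizer $x_\alpha^\delta$ of

$$\mathcal F_{\alpha,\delta}(x)=\|Ax-y^\delta\|_{\ell^1}+\alpha R(x),\qquad R(x)=\sum_\gamma\omega_\gamma|\langle\varphi_\gamma,x\rangle|. \tag{3}$$

The main theoretical result of Ding, Zhao, and Dou [1, Theorems 8 and 9] assumes a source condition and finite basis injectivity (FBI). It states that $\|x_\alpha^\delta-x^\dagger\|_{\ell^2}$ is $O(\delta^{1-\epsilon})$ when $\alpha$ has order $\delta^\epsilon$, $0<\epsilon<1$, and is $O(\delta)$ under the discrepancy principle. The first rule is printed there as $\alpha=O(\delta^\epsilon)$. It has to be read as a two-sided bound: the proof in [1] uses the lower bound, and the statement fails without it (Remark 6).

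Rates in the Bregman distance go back to Burger and Osher [3], and Lorenz [4] obtained norm estimates under FBI. The shortest earlier proof known to us under the present hypotheses is that of Grasmair, Haltmeier, and Scherzer [5, Theorem 15 and Proposition 8], specialized to linear operators. It is the argument followed in [1]; see [6, 7] for further developments. It has four steps:

1. Locate the support of $x^\dagger$ in a finite set $J$.
2. Split the error along $J$ and its complement, and bound the first part by the residual and the second part.
3. Bound the second part by a Bregman distance.
4. Combine the two bounds into a variational inequality, and use minimality.

Other approaches work in different settings. Flemming and Gerth [8] need no source condition, but assume that $A$ is injective on $\ell^1$. Fadili, Nghia, and Tran [9] use sharp minima in finite dimensions.

The aim of this paper is to replace the first three steps by a single observation. Let $\xi$ be the subgradient in the source condition, and let $B$ invert $A$ on the finitely many basis vectors where $\xi$ is large. Then, for some constant $M$,

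$$\|x-BAx\|_{\ell^2}\le M\bigl(R(x)-\langle\xi,x\rangle\bigr).$$

It suffices to check this at $x=\pm\varphi_\gamma$, where it is immediate. The error is never split into coordinate blocks, so there is no interaction between blocks to estimate. No support argument is needed either, since putting $x=x^\dagger$ gives $x^\dagger=By$.

The finite set determined by $\xi$ and the variational inequality are taken from [5]. The form of the final estimate is standard; see [8, (4.1)]. Estimating an operator $I-BA$ column by column is a device of Juditsky and Nemirovski [10, Section 4.2]. Such columns also occur in the treatment of Tropp's exact recovery condition [11] by Lorenz, Schiffler, and Trede [12]. Those works impose smallness conditions on the columns. Our contribution is to compare each column with the slack $\omega_\gamma-|\langle\varphi_\gamma,\xi\rangle|$, for which boundedness is enough. The rates themselves are not new.

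The paper is organized as follows. Section 2 contains the complete proof of both rates. Section 3, which is not used in that proof, corrects the duality theorem of [1].

## 2. Regularization Properties

*2.1. Notation and Assumptions.* All spaces are real. The Hilbert space $X$ has a countable orthonormal basis $(\varphi_\gamma)_{\gamma\in\Lambda}$. We write $x_\gamma=\langle\varphi_\gamma,x\rangle$ and denote the norm of $X$ by $\|\cdot\|_{\ell^2}$. The weights satisfy $\omega_\gamma\ge\omega_{\min}>0$ and may be unbounded. For $\alpha>0$, the functional (3) is proper, convex, lower semicontinuous, and coercive, so it has minimizers. We denote any one of them by $x_\alpha^\delta$.

Let $x^\dagger$ be a solution of (1) with $R(x^\dagger)<\infty$. The hypotheses are those of [1, Assumption 3].

*Assumption 1.*

- (i) Source condition: $\xi:=A^*\eta\in\partial R(x^\dagger)\subset X$ for some $\eta\in Y^*$.
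- (ii) FBI condition: $A$ is injective on the span of any finitely many $\varphi_\gamma$.

Testing the subgradient inequality $R(z)\ge R(x^\dagger)+\langle\xi,z-x^\dagger\rangle$ at $z=0$, $z=2x^\dagger$, and $z=x^\dagger\pm\varphi_\gamma$ gives

$$\langle\xi,x^\dagger\rangle=R(x^\dagger),\qquad |\xi_\gamma|\le\omega_\gamma\quad(\gamma\in\Lambda). \tag{4}$$

*2.2. Convergence Rate.* Both parameter choice rules are covered by one estimate.

**Lemma 2.** *Let Assumption 1 hold. There are constants $M>0$ and $L\ge0$, independent of $\alpha$, $\delta$, and $y^\delta$, such that every minimizer, with residual $r=\|Ax_\alpha^\delta-y^\delta\|_{\ell^1}$, satisfies*

$$\|x_\alpha^\delta-x^\dagger\|_{\ell^2}\le\frac M\alpha(\delta-r)+L(\delta+r). \tag{5}$$

*Proof.* Since $\xi\in X$, the set $J=\{\gamma:|\xi_\gamma|>\omega_{\min}/2\}$ is finite. By FBI the vectors $A\varphi_\gamma$, $\gamma\in J$, are linearly independent, so they have biorthogonal functionals $\psi_\gamma\in Y^*$. Put $Bv=\sum_{\gamma\in J}\langle\psi_\gamma,v\rangle\varphi_\gamma$ and $T=I-BA$, and fix $M>2\|T\|/\omega_{\min}$. Then

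$$\|T\varphi_\gamma\|_{\ell^2}\le M(\omega_\gamma-|\xi_\gamma|)\qquad\text{for every }\gamma. \tag{6}$$

Indeed, for $\gamma\in J$ the left side is zero and the right side is nonnegative by (4). For all other $\gamma$ the right side exceeds $\|T\|$. Multiplying by $|x_\gamma|$ and summing, we obtain

$$\|Tx\|_{\ell^2}\le M\bigl(R(x)-\langle\xi,x\rangle\bigr)\qquad(x\in X). \tag{7}$$

The right side vanishes at $x^\dagger$. Hence $x^\dagger=By$, and $x-x^\dagger=Tx+B(Ax-y)$. Since $\langle\xi,x\rangle=R(x^\dagger)+\langle\eta,Ax-y\rangle$, inequality (7) gives

$$\|x-x^\dagger\|_{\ell^2}\le M\bigl(R(x)-R(x^\dagger)\bigr)+L\|Ax-y\|_{\ell^1},\qquad L:=M\|\eta\|+\|B\|. \tag{8}$$

For $x=x_\alpha^\delta$, minimality and (2) give $r+\alpha R(x)\le\delta+\alpha R(x^\dagger)$, and also $\|Ax-y\|_{\ell^1}\le\delta+r$. Inserting these into (8) proves (5). $\square$

We first treat the a priori choice.

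**Theorem 3.** *Let Assumption 1 hold. If $\alpha L\le M$, then*

$$\|x_\alpha^\delta-x^\dagger\|_{\ell^2}\le\Bigl(\frac M\alpha+L\Bigr)\delta. \tag{9}$$

*In particular, if $c_1\delta^\epsilon\le\alpha\le c_2\delta^\epsilon$ with $c_1,c_2>0$ and $0<\epsilon<1$, then $\|x_\alpha^\delta-x^\dagger\|_{\ell^2}=O(\delta^{1-\epsilon})$ as $\delta\to0$.*

*Proof.* The coefficient $L-M/\alpha$ of $r$ in (5) is nonpositive, which gives (9). Under the stated rule, $\alpha L\le M$ for small $\delta$, and $\delta/\alpha\le\delta^{1-\epsilon}/c_1$. $\square$

Next we treat the a posteriori choice. For a fixed $\tau\ge1$, the discrepancy principle used in [1] selects a parameter and a minimizer with residual $\tau\delta$. We allow any residual between $\delta$ and $\tau\delta$.

**Theorem 4.** *Let Assumption 1 hold. If $\delta\le\|Ax_\alpha^\delta-y^\delta\|_{\ell^1}\le\tau\delta$, then*

$$\|x_\alpha^\delta-x^\dagger\|_{\ell^2}\le L(1+\tau)\delta. \tag{10}$$

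*Proof.* The first term on the right of (5) is nonpositive, and the second is at most $L(1+\tau)\delta$. $\square$

This completes the proof of [1, Theorems 8 and 9].

*Remark 5.* Two known refinements require only a change of constants.

(a) As in [6], injectivity is needed only on the span indexed by the finite set $J_0=\{\gamma:|\xi_\gamma|=\omega_\gamma\}$. Outside $J_0$ the slacks $\omega_\gamma-|\xi_\gamma|$ are positive, and all but finitely many are at least $\omega_{\min}/2$. Thus (6) holds, with a suitable $M$, when $B$ is built from $J_0$.

(b) As in [7], the error may be measured by the stronger norm $R$. With $J$ and $B$ as in Lemma 2, $R$ is a norm on the finite-dimensional range of $B$, so $b=\sup_{\|v\|_{\ell^1}\le1}R(Bv)$ is finite. For $\gamma\notin J$ we have $R(T\varphi_\gamma)\le\omega_\gamma+b\|A\|$ and $\omega_\gamma-|\xi_\gamma|\ge\omega_\gamma/2$. Hence (5)–(10) hold with $R$ in place of $\|\cdot\|_{\ell^2}$, where $M=2+2b\|A\|/\omega_{\min}$ and $L=M\|\eta\|+b$.

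*Remark 6.* The order in Theorem 3 is sharp, and the lower bound on $\alpha$ cannot be omitted. Take $X=\ell^2$ with its standard basis $(e_k)_{k\ge1}$, $Y=\ell^1$, unit weights, $(Ax)_k=2^{-k}x_k$, and $x^\dagger=0$. Assumption 1 holds with $\eta=0$.

Given $0<\alpha<1/2$, choose $k$ with $\alpha<2^{-k}\le2\alpha$ and let $y^\delta=\delta e_k$. The functional (3) separates by coordinates, and its unique minimizer is $2^k\delta e_k$. The error is therefore at least $\delta/(2\alpha)$. For $\alpha=\delta^\epsilon$ this bound is $\delta^{1-\epsilon}/2$. For $\alpha=\delta$, which satisfies the one-sided condition $\alpha=O(\delta^\epsilon)$, the error does not tend to zero.

## 3. Dual Problem

Let $K:\ell^2\to\ell^1$ be bounded and linear, and let $\alpha,\beta>0$. For computation, [1] minimizes

$$P(u)=\|Ku-y^\delta\|_{\ell^1}+\alpha\|u\|_{\ell^1}+\frac\beta2\|u\|_{\ell^2}^2. \tag{11}$$

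Write $S_\alpha(q)=\operatorname{sign}(q)\max\{|q|-\alpha,0\}$, applied to sequences componentwise. According to [1, Theorem 12], the dual problem is to minimize $\frac1{2\beta}\|K^*p\|_{\ell^2}^2-\langle p,y^\delta\rangle$ subject to $\|p\|_{\ell^\infty}\le\min\{\alpha,1\}$, and the primal solution is $S_\alpha(K^*p)/\beta$.

This statement fails already in one dimension. For $K=y^\delta=\beta=1$ and $\alpha=1/2$, the minimizer of (11) is $u=1/2$. The stated dual has the solution $p=1/2$, which returns $u=0$.

The correct dual function is

$$G(p)=\langle p,y^\delta\rangle-\frac1{2\beta}\|S_\alpha(K^*p)\|_{\ell^2}^2,\qquad\|p\|_{\ell^\infty}\le1. \tag{12}$$

Thresholded duals of this kind are well known in finite dimensions [13, 14]. We include a direct proof in the present setting.

**Theorem 7.** *The function $G$ attains its maximum on the unit ball of $\ell^\infty$. For every maximizer $\bar p$, the element $\bar u=S_\alpha(K^*\bar p)/\beta$ is the unique minimizer of $P$. Moreover, $P(\bar u)=G(\bar p)$ and*

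$$\langle p-\bar p,K\bar u-y^\delta\rangle\ge0\qquad\text{whenever }\|p\|_{\ell^\infty}\le1. \tag{13}$$

*Proof.* The scalar function $t\mapsto\alpha|t|+\beta t^2/2-qt$ has minimum $-S_\alpha(q)^2/(2\beta)$, attained at $t=S_\alpha(q)/\beta$. Therefore

$$G(p)=\min_{u\in\ell^1}\Bigl\{\langle p,y^\delta-Ku\rangle+\alpha\|u\|_{\ell^1}+\frac\beta2\|u\|_{\ell^2}^2\Bigr\}. \tag{14}$$

The minimum is attained at $S_\alpha(K^*p)/\beta$, which has finite support because $K^*p\in\ell^2$. By (14), $G(p)\le P(u)$ for all $u$ and all $p$ in the unit ball. Formula (14) also shows that $G$ is weak\* upper semicontinuous, so it has a maximizer on this weak\* compact ball.

The derivative of $S_\alpha(q)^2/2$ is the Lipschitz function $S_\alpha(q)$. Hence $G$ is differentiable with $G'(\bar p)=y^\delta-K\bar u$, and (13) is the first-order condition at $\bar p$. Taking $p=\operatorname{sign}(y^\delta-K\bar u)$ in (13) gives $\langle\bar p,y^\delta-K\bar u\rangle=\|y^\delta-K\bar u\|_{\ell^1}$. Now (14) yields $P(\bar u)=G(\bar p)\le P(u)$ for every $u$. Uniqueness follows from strict convexity. $\square$

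## 4. Conclusion

Under the source and FBI conditions, the rate $\delta^{1-\epsilon}$ for $\alpha$ of exact order $\delta^\epsilon$ and the rate $\delta$ for the discrepancy principle both follow from the bound (6) on basis vectors. The proof uses only the subgradient inequality, a finite biorthogonal system, and the triangle inequality. The dual of the augmented problem (11) is smooth and box constrained, as intended in [1], once it is written in the form (12).

## References

[1] L. Ding, H. Zhao, and Y. Dou, "Sparse signal inversion with impulsive noise by dual spectral projected gradient method," *Mathematical Problems in Engineering*, vol. 2017, 2017.

[2] I. Daubechies, M. Defrise, and C. De Mol, "An iterative thresholding algorithm for linear inverse problems with a sparsity constraint," *Communications on Pure and Applied Mathematics*, vol. 57, no. 11, pp. 1413–1457, 2004.

[3] M. Burger and S. Osher, "Convergence rates of convex variational regularization," *Inverse Problems*, vol. 20, no. 5, pp. 1411–1421, 2004.

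[4] D. A. Lorenz, "Convergence rates and source conditions for Tikhonov regularization with sparsity constraints," *Journal of Inverse and Ill-Posed Problems*, vol. 16, pp. 463–478, 2008.

[5] M. Grasmair, M. Haltmeier, and O. Scherzer, "Sparse regularization with $l^q$ penalty term," *Inverse Problems*, vol. 24, Article ID 055020, 2008; arXiv:0806.3222.

[6] M. Grasmair, M. Haltmeier, and O. Scherzer, "Necessary and sufficient conditions for linear convergence of $\ell^1$-regularization," *Communications on Pure and Applied Mathematics*, vol. 64, no. 2, pp. 161–182, 2011.

[7] M. Grasmair, "Linear convergence rates for Tikhonov regularization with positively homogeneous functionals," *Inverse Problems*, vol. 27, no. 7, Article ID 075014, 2011.

[8] J. Flemming and D. Gerth, "Injectivity and weak\*-to-weak continuity suffice for convergence rates in $\ell^1$-regularization," arXiv:1701.03460, 2017.

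[9] J. Fadili, T. T. A. Nghia, and T. T. T. Tran, "Sharp, strong and unique minimizers for low complexity robust recovery," arXiv:2111.05444, 2021.

[10] A. Juditsky and A. Nemirovski, "On verifiable sufficient conditions for sparse signal recovery via $\ell_1$ minimization," arXiv:0809.2650, 2008.

[11] J. A. Tropp, "Just relax: convex programming methods for identifying sparse signals in noise," *IEEE Transactions on Information Theory*, vol. 52, no. 3, pp. 1030–1051, 2006.

[12] D. A. Lorenz, S. Schiffler, and D. Trede, "Beyond convergence rates: exact recovery with Tikhonov regularization with sparsity constraints," arXiv:1001.3276, 2010.

[13] S. R. Becker, E. J. Candès, and M. Grant, "Templates for convex cone problems with applications to sparse signal recovery," arXiv:1009.2065, 2010.

[14] M.-J. Lai and W. Yin, "Augmented $\ell_1$ and nuclear-norm models with a globally linearly convergent algorithm," arXiv:1201.4615, 2012.
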